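\documentclass{amsart}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\N{\mathbb N}\def\E{\mathbb E}\def\P{\mathbb P}
\def\TT{\mathcal T}\def\GG{\mathcal G}\def\MM{\mathcal M}\def\CC{\mathcal C}
\def\FF{\mathcal F}\def\VV{\mathcal V}\def\eps{\varepsilon}
\def\dist{\operatorname{dist}}

\begin{document}

\title[The Minimal Size of Neural Mesh Refinement Strategies]
{The Minimal Size of Elementwise Neural Networks\\ as Optimal Mesh Refinement Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many weights a ReLU network needs to generate a rate-optimal bisection mesh for linear finite elements at accuracy $\eps$. The network is applied to each element separately and sees only its size, its vertices, and random sample points. The solution has a nondegenerate power singularity which spoils uniform refinement but still permits the full adaptive rate. The minimal number of weights is of order $\log^*(1/\eps)$ for point singularities, $(\log|\log\eps|)^{1+o(1)}$ for straight edges and flat faces, and $|\log\eps|$ for circles and spheres. With a fixed, sufficiently large number $I$ of independent weights, the answer for edges and faces becomes $|\log\eps|^{\Theta(1/I)}$. Hence no elementwise network of bounded size is optimal, not even for the Poisson problem on the L-shaped domain. For points, edges, and faces, bounded size does suffice if the network is recurrent over the list of elements.
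\end{abstract}

\maketitle

\section{Introduction}
Adaptive finite element methods recover optimal convergence rates for singular solutions. The theory goes back to~\cite{bdd,stevenson07} and is surveyed in~\cite{axioms}; see~\cite{ds,li} for recent results on large bulk parameters and on maximum marking. All of these methods rest on an error estimator tailored to the equation. This has prompted attempts to let a neural network predict the local mesh size instead, see, e.g.,~\cite{meshingnet,caru}.

Bohn and Feischl~\cite{bf} gave optimality results for such networks. Their second main result~\cite[Theorem~2.8]{bf} does not refer to a particular equation or discretization. It starts from a network $v_\eps$ which approximates the gradient of the solution and builds a network which is used as follows:
\begin{align*}
\fbox{size and sample points of $T$}\longrightarrow\fbox{ReLU network}\longrightarrow\fbox{bisect $T$, or discard it}
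\end{align*}
Their size bound is at least the size of $v_\eps$ plus $|\log\eps|$. For the corner and edge singularities of elliptic problems with analytic data, the approximation results of~\cite{mops} lead to a power of $|\log\eps|$. A recurring theme of~\cite{bf} is that the number of \emph{independent} weights can stay bounded while the \emph{total} number of weights grows.

This raises the following question. How fast does such a network have to grow, and what does it cost to keep the number of independent weights bounded?

We answer it for power singularities. The first main result (Section~\ref{sec:main1}) constructs small networks. The second (Section~\ref{sec:main2}) bounds from below the size of every network which is applied elementwise to geometric data and random sample points, whatever its depth and its real weights. Under Assumption~\ref{ass} below, the minimal total number of weights behaves as follows.
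\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
singular set & no further restriction & at most $I$ independent weights\\\hline
points & $\Theta(\log^*(1/\eps))$ & $\log^{(\Theta(I))}(1/\eps)$\\
straight edges, flat faces & $(\log|\log\eps|)^{1+o(1)}$ & $|\log\eps|^{\Theta(1/I)}$\\
circle, sphere & $\Theta(|\log\eps|)$ & $\Theta(|\log\eps|)$
\end{tabular}
\end{center}
Here $I$ is fixed and sufficiently large, and $\eps\to0$. Logarithms are to base $2$, $\log^{(n)}$ is the $n$-fold iterate of $x\mapsto\max\{1,\log x\}$, and $\log^*x$ is the least $n\geq1$ with $\log^{(n)}x=1$.

Section~\ref{sec:main} fixes the setting and states the results, and Section~\ref{sec:discussion} discusses related work and the limits of the model. The constructions are given in Section~\ref{sec:construction} and the lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:examples} contains an example for each row of the table.

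\section{Model Problem \& Main Results}\label{sec:main}
Let $D\subset\R^d$, $d=2,3$, be a bounded polyhedral Lipschitz domain and let $u\in H^1(D)$ be the solution to be approximated. Let $0<\eps\leq1/2$. Constants $c,C>0$ and those hidden in $\lesssim$ and $\simeq$ depend only on the initial mesh, on $u$, and on the data of Assumption~\ref{ass}.

\subsection{Optimal mesh refinement}
We use newest-vertex bisection, starting from a conforming mesh $\TT_0$ which satisfies the matching condition of~\cite{stevenson08}. Let $\GG_j$ be the set of elements of generation $j$, i.e., those obtained by $j$ bisections. We denote the first vertex of $T\in\GG_j$ by $z_T$ and put
\begin{align*}
h_T:=|T|^{1/d}\simeq H_j:=2^{-j/d}.
\end{align*}
We need three standard facts.
\begin{itemize}
\item[(B1)] Each element, with its vertex numbering and bisection tag, has the form $T=z_T+h_T\widehat T$, where the \emph{shape} $\widehat T$ belongs to a finite set. The shape of $T$ determines the shapes of its children. Within each initial element, $\GG_j$ is part of a periodic triangulation (numbering included) whose period cell has diameter $\lesssim H_j$.
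\item[(B2)] If $T'$ is created by bisection of a marked element $T\in\GG_j$ and mesh closure, then $T'$ has generation at most $j+1$ and $\dist(T,T')\lesssim h_{T'}$.
\item[(B3)] After any sequence of refinements, $\#\TT-\#\TT_0$ is at most a constant times the total number of marked elements.
\end{itemize}
Property (B1) holds because, up to an affine map, every $d$-th generation is the barycentric subdivision of a Cartesian grid; see~\cite{maubach}. For (B2) and (B3), see~\cite[Sections~5--6]{stevenson08}.

Fix any $K\geq0$. The network input for an element with vertices $z_0=z_T,z_1,\ldots,z_d$ is
\begin{align}\label{eq:input}
X_T:=(1,h_T,z_0,\ldots,z_d,\xi_1,\ldots,\xi_K),
\end{align}
where the $\xi_i$ are uniformly distributed in $T$ and all sample points are independent. The following loop is that of~\cite[Algorithm~4.22]{bf}, on which the proof of~\cite[Theorem~2.8]{bf} is based.

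\begin{algorithm}\label{alg}
\textbf{Input:} Initial mesh $\TT_0$, function $\Phi$. Set $\CC_0:=\TT_0$.\\
For $\ell=0,1,2,\ldots$ do:
\begin{enumerate}
\item Compute $y_T:=\Phi(X_T)$ for all candidates $T\in\CC_\ell$.
\item Mark $\MM_\ell:=\{T\in\CC_\ell: y_T>0\}$ and discard the other candidates. If $\MM_\ell=\emptyset$, stop.
\item Bisect the marked elements and apply mesh closure to obtain $\TT_{\ell+1}$. Let $\CC_{\ell+1}$ consist of the children of the marked elements.
\end{enumerate}
\textbf{Output:} The final mesh $\TT$.
\end{algorithm}

By (B2), we have $\CC_\ell\subseteq\TT_\ell\cap\GG_\ell$. Upon termination, the discarded elements form a partition of $D$, and $\TT$ refines this partition. We measure the error by
\begin{align*}
\eta_T:=\inf_{v\in\R^d}\|\nabla u-v\|_{L^2(T)}.
\end{align*}
The sum $\sum_{T\in\TT}\eta_T^2$ is a lower bound for the squared energy error of every piecewise linear approximation. Up to a constant, it is attained by a conforming one~\cite{veeser}. For $\Lambda\geq2$, we call $\Phi$ \emph{$\Lambda$-optimal at accuracy $\eps$} if, with probability at least $1/2$, Algorithm~\ref{alg} terminates with
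\begin{align}\label{eq:opt}
\#\TT\leq\Lambda\eps^{-d}\quad\text{and}\quad\sum_{T\in\TT}\eta_T^2\leq\Lambda\eps^2.
\end{align}
Bounded $\Lambda$ corresponds to the rate $s=1/d$, which is the best possible one for the solutions below. Our constructions are deterministic and satisfy the stronger property
\begin{align}\label{eq:strong}
\#\TT\lesssim\eps^{-d}\quad\text{and}\quad\max_{T\in\TT}\eta_T\lesssim\eps^{1+d/2}.
\end{align}
This is optimality in the sense of the second main result of~\cite{bf}, whose tolerance is our $\eps^{1+d/2}$.

\subsection{Neural networks and independent weights}
A \emph{network} is a scalar function
\begin{align*}
\Phi(X)=\mathbf M_q\phi(\mathbf M_{q-1}\phi(\cdots\phi(\mathbf M_0X)\cdots)),\qquad\phi(y):=y_+:=\max\{y,0\},
\end{align*}
with real matrices $\mathbf M_i$. Biases come from the constant entry of~\eqref{eq:input}. The \emph{size} $W$ is the number of nonzero matrix entries. The \emph{number of independent weights} $I$ is the number of distinct values among them. Thus, repeating a block does not increase $I$. The networks we construct have bounded width, so that counting zero entries as well, as in~\cite{bf}, only affects constants.

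\subsection{Singular solutions}
We consider three kinds of singular sets $S\subset\overline D$ of dimension $k$:
\begin{itemize}
\item[(P)] $S$ is finite and nonempty, and $k=0$.
\item[(E)] $S$ is a finite union of compact convex polytopes of maximal dimension $k\in\{1,\ldots,d-1\}$.
\item[(C)] $S\subset D$ is a circle ($d=2$) or a sphere ($d=3$), and $k=d-1$.
\end{itemize}
In case (C), let $A_r$ be the set of points inside $S$ whose distance to $S$ lies in $[r,2r]$. In the other cases, fix an invertible affine map $G$ and let
\begin{align*}
A_r:=G\big([0,1]^k\times[r,2r]^{d-k}\big).
\end{align*}
One should think of a box at distance about $r$ from $S$. In all cases, $|A_r|\simeq r^{d-k}$ for small $r$.

\begin{assumption}\label{ass}
There is an exponent $\gamma$ with
\begin{align}\label{eq:gamma}
\frac{d-k}{2}<\gamma<\frac{d-k}{2}+\frac{d-k}{d}
\end{align}
such that the following holds.
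\begin{itemize}
\item[(a)] We have $u\in W^{2,1}(D)$ and $|\nabla^2u|\lesssim\dist(\cdot,S)^{-\gamma}$.
\item[(b)] There are $c_0,r_0>0$ such that, for $0<r\leq r_0$, the $c_0r$-neighborhood $A_r^+$ of $A_r$ lies in $D$. On $A_r^+$, the function $u$ is $C^3$ with $|\nabla^2u|\gtrsim r^{-\gamma}$ and $|\nabla^3u|\lesssim r^{-\gamma-1}$.
\end{itemize}
\end{assumption}

The left inequality in~\eqref{eq:gamma} makes uniform refinement suboptimal, and the right one allows graded meshes to recover the rate $1/d$. We abbreviate
\begin{align*}
\mu:=\frac{2\gamma}{d+2}\in(0,1),\qquad\alpha:=d-k-d\mu>0,\qquad\nu:=\gamma-\frac{d-k}{2}\in\Big(0,\frac{d-k}{d}\Big).
\end{align*}

\subsection{Main Result 1}\label{sec:main1}
In the first result, the parameter $n$ trades independent weights against size.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass}(a). For every $\eps$ and every integer $n\geq1$, there is a network which reads only $(1,h_T,z_T)$, for which Algorithm~\ref{alg} terminates with~\eqref{eq:strong}, and which satisfies
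\begin{align*}
I&\leq2n+C,& W&\leq C\big(n+\log^{(n)}(1/\eps)\big)&&\text{in case {\rm(P)}},\\
I&\leq2n+C,& W&\leq Cn|\log\eps|^{1/n}&&\text{in case {\rm(E)}},\\
I&\leq C,& W&\leq C|\log\eps|&&\text{in case {\rm(C)}}.
\end{align*}
All constants are independent of $n$.
\end{theorem}

For comparison, consider the deep recurrent networks (RNNs) of~\cite[Section~2.5]{bf}. A basic RNN maps a list $(x_i)$ to $y_i=B(x_i,y_{i-1})$, where $y_0=0$ and $B$ is a vector-valued network. A deep RNN is a composition of basic RNNs, each of which also receives the last output of its predecessor together with its first input.

\begin{proposition}\label{prop:rnn}
Suppose Assumption~\ref{ass}(a) in case {\rm(P)} or {\rm(E)}. For every $\eps$, there is a composition of three basic RNNs of size at most $C$ with the following property. If Step~(1) of Algorithm~\ref{alg} obtains the $y_T$ by applying it to the list $(1,h_T,z_T)_{T\in\TT_\ell}$, in any order, then the algorithm terminates with~\eqref{eq:strong}.
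\end{proposition}

Both results are proved in Section~\ref{sec:construction}.

\subsection{Main Result 2}\label{sec:main2}
The second result concerns elementwise networks only. It allows any number of sample points and any loss factor $\Lambda$, which may depend on $\eps$.

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{ass}(b). Let $\Phi$ be a network with input~\eqref{eq:input}, size at most $W\geq2$, and at most $I\geq1$ independent weights. If $\Phi$ is $\Lambda$-optimal at accuracy $\eps$, then
\begin{align*}
W+\log\Lambda&\geq\log^{(CI)}(1/\eps)&&\text{in case {\rm(P)}},\\
W^{CI}\log\Lambda&\geq|\log\eps|&&\text{in case {\rm(E)}},\\
W+\log\Lambda&\geq C^{-1}|\log\eps|&&\text{in case {\rm(C)}},
\end{align*}
where $C\in\N$ is independent of $\Phi$, $K$, $\Lambda$, and $\eps$.
\end{theorem}

The proof occupies Section~\ref{sec:lower}. Together, the two theorems give the table in the introduction.

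\begin{corollary}\label{cor}
Suppose Assumption~\ref{ass} and fix a sufficiently large $\Lambda$. Let $W(\eps)$ be the least size of a network which is $\Lambda$-optimal at accuracy $\eps$. Let $W_I(\eps)$ be the least size of such a network with at most $I$ independent weights. For small $\eps$ and $I\geq C$, and with hidden constants which also depend on $\Lambda$, there holds
\begin{align*}
{\rm(P)}\quad&W(\eps)\simeq\log^*(1/\eps),&&\log^{(CI)}(1/\eps)\lesssim W_I(\eps)\lesssim I+\log^{(\lceil I/3\rceil)}(1/\eps),\\
{\rm(E)}\quad&\frac{\log|\log\eps|}{\log\log|\log\eps|}\lesssim W(\eps)\lesssim\log|\log\eps|,&&|\log\eps|^{1/(CI)}\lesssim W_I(\eps)\lesssim I|\log\eps|^{3/I},\\
{\rm(C)}\quad&W(\eps)\simeq|\log\eps|,&&W_I(\eps)\simeq|\log\eps|.
\end{align*}
\end{corollary}
\begin{proof}
For the upper bounds on $W(\eps)$, take $n=\log^*(1/\eps)$ and $n=\lceil\log|\log\eps|\rceil$ in the first two cases of Theorem~\ref{thm:upper}. For $W_I(\eps)$, take $n=\lceil I/3\rceil$. The lower bounds on $W_I(\eps)$ restate Theorem~\ref{thm:lower}. With $I=W$, that theorem gives $\log^*(1/\eps)\leq CW+\log^*(W+\log\Lambda)$ in case (P) and $W\log W\gtrsim\log|\log\eps|$ in case (E). Case (C) is immediate.
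\end{proof}

\section{Discussion of the main results}\label{sec:discussion}
\subsection{Theoretical results}
For power singularities at points and flat facets, Theorem~\ref{thm:upper} improves the size bound of~\cite[Theorem~2.8]{bf} at least exponentially. It needs neither sampling nor an approximation of $\nabla u$. Theorem~\ref{thm:lower} shows where such improvements end. A circular singularity forces the size $|\log\eps|$. A straight edge forces a power of $|\log\eps|$ as soon as the number of independent weights is to be bounded.

Theorem~\ref{thm:lower} also quantifies what a network of fixed size $W$ loses as $\eps\to0$. For points, $\Lambda$ grows at least like an iterated logarithm. For edges, $\Lambda\geq\eps^{-\delta}$ with $\delta=W^{-CW}$, so that the convergence rate itself is reduced. Remark~\ref{rem:fixed} gives upper bounds of the same two types. In view of Proposition~\ref{prop:rnn}, recurrence over the elements is therefore strictly more powerful than elementwise evaluation.

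The mesh grading which we approximate is classical~\cite{bkp}, and Gaspoz and Morin~\cite{gm} realize it by bisection for point singularities. The new observation in Section~\ref{sec:construction} is that a size function with very few linear pieces does equally well. Counting linear pieces is a standard source of lower bounds for ReLU networks~\cite{telgarsky,yarotsky}, and case (C) adapts it to randomized refinement. That argument does not see the number of independent weights. In cases (P) and (E), we show instead that the network must generate many numbers of very different magnitudes. Lemma~\ref{lem:count}, which limits how many there can be, is a variant of counting arguments from algebraic complexity due to Strassen~\cite{strassen} and Shoup and Smolensky~\cite{ss}. We know of no earlier size lower bounds for the networks of~\cite[Theorem~2.8]{bf}.

\subsection{Scope of the model}
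For $d=2$, the network in the proof of~\cite[Theorem~2.8]{bf} belongs to our class, once its subnetworks are unrolled. It reads sample points, $|T|^{1/2}=h_T$, and the tolerance. Generating the tolerance from the constant input changes $W$ and $I$ by bounded factors. For $d=3$, that network is given $|T|^{1/2}=h_T^{3/2}$ as an auxiliary input. Our lower bounds cover it only if this quantity is computed within the network.

The lower bounds do not apply to networks which read the discrete solution, such as the one in the first main result of~\cite{bf}. Like the network of~\cite[Theorem~2.8]{bf}, ours depend on the problem and on $\eps$, and we make no claim about training. Their weights may be as large as a power of $1/\eps$. The growth of $\log^*$ is of course invisible at practical accuracies. Finally, we do not know whether the factor $\log\log|\log\eps|$ in Corollary~\ref{cor} can be removed.

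\section{Construction of the Neural Networks}\label{sec:construction}
In this section, Assumption~\ref{ass}(a) is in force. Put $\tau:=|\log\eps|/(1-\mu)$ and $h_\eps:=2^{-\tau}$, so that $h_\eps=\eps h_\eps^\mu$.

\subsection{Local error \& distance to the singular set}
\begin{lemma}\label{lem:local}
If $h_T\lesssim\eps(h_T+\dist(z_T,S))^\mu$, then $\eta_T\lesssim\eps^{1+d/2}$.
\end{lemma}
\begin{proof}
Let $q:=2d/(d+2)$. The Sobolev--Poincar\'e inequality $\eta_T\lesssim\|\nabla^2u\|_{L^q(T)}$ is scale invariant. Since $\gamma q=d\mu<d-k$, we obtain
\begin{align*}
\eta_T^q\lesssim\int_T\dist(x,S)^{-d\mu}\,dx\lesssim h_T^d\big(h_T+\dist(z_T,S)\big)^{-d\mu}\lesssim\eps^d.
\end{align*}
It remains to note that $d/q=1+d/2$.
\end{proof}

\begin{lemma}\label{lem:dist}
There is a network $\varrho\geq0$ of bounded width with $I\leq C$ and $\varrho+h_\eps\simeq\dist(\cdot,S)+h_\eps$ on $\overline D$. Its size is at most $C$ in cases {\rm(P)} and {\rm(E)}, and at most $C|\log\eps|$ in case {\rm(C)}.
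\end{lemma}
\begin{proof}
By Hoffman's bound~\cite{hoffman}, the distance to a nonempty polytope $\{x:\mathbf Ax\leq b\}$ is equivalent to $|(\mathbf Ax-b)_+|_1$. In cases (P) and (E), take the minimum of these expressions over the pieces of $S$.

In case (C), we use the squaring network of~\cite{yarotsky}. For $s_0\in[0,1]$ and $e_0:=1$, let $s_{i+1}:=\frac12\min\{s_i,e_i-s_i\}$ and $e_{i+1}:=e_i/4$. Then $s_0-\sum_{i=1}^ms_i$ differs from $s_0^2$ by at most $4^{-m}$. After rescaling, $m\lesssim\tau$ repetitions of one block give a function $w$ with $|w(x)-|x-x_0|^2|\leq h_\eps$ on $\overline D$, where $x_0$ is the center of $S$. With the radius $R$ of $S$, set $\varrho:=|w-R^2|$.
\end{proof}

\subsection{Size functions with few pieces}
Choose $0=t_0<t_1<\cdots<t_J$ with $t_J\geq\tau$. Put $\Delta_j:=t_{j+1}-t_j$, $r_j:=2^{-t_j}$, and
\begin{align*}
g(\varrho):=\max\Big\{h_\eps,\ \eps\max_{0\leq j\leq J}\min\{r_j^\mu,r_j^{\mu-1}\varrho\}\Big\}.
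\end{align*}
This size function alternates between zones of uniform and of geometric refinement.

\begin{lemma}\label{lem:grading}
With $\Phi(X_T):=h_T-g(\varrho(z_T))$, Algorithm~\ref{alg} terminates with
\begin{align}\label{eq:grading}
\max_{T\in\TT}\eta_T\lesssim\eps^{1+d/2}\quad\text{and}\quad
\#\TT\lesssim\eps^{-d}\Big(1+\sum_{j<J}(1+\Delta_j)2^{-\alpha t_j+k\mu\Delta_j}\Big).
\end{align}
If the $\Delta_j$ take at most $n$ values, then $g$ is a network of bounded width with $W\lesssim J$ and $I\leq2n+C$.
\end{lemma}
\begin{proof}
Marked elements satisfy $h_T>h_\eps$. Hence the algorithm terminates, and all candidates satisfy $h_T\gtrsim h_\eps$. Since $\min\{r_j^\mu,r_j^{\mu-1}\varrho\}\leq\varrho^\mu$, we have $g(\varrho)\leq\eps(\varrho+h_\eps)^\mu$. Therefore, Lemma~\ref{lem:local} applies to each discarded element. The error bound follows because $\eta_T$ is monotone under inclusion.

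By (B3), it remains to count the marked elements. There are $\lesssim\eps^{-d}$ elements of all generations with $h_T>\eps$. Since $\eps r_J^\mu\leq h_\eps$, every other marked element satisfies $\eps r_{j+1}^\mu<h_T\leq\eps r_j^\mu$ for some $j<J$. Being marked, it satisfies $\varrho(z_T)<h_Tr_j^{1-\mu}/\eps$. Moreover, $\eps r_j^\mu>h_\eps$ implies $r_j^{1-\mu}/\eps>1$. Thus, $T$ lies within distance $\lesssim h_Tr_j^{1-\mu}/\eps$ of $S$. The $R$-neighborhood of $S$ in $D$ has volume $\lesssim R^{d-k}$. For given $j$, the number of such elements in one generation is therefore
\begin{align*}
\lesssim(r_j^{1-\mu}/\eps)^{d-k}(\eps r_{j+1}^\mu)^{-k}=\eps^{-d}2^{-\alpha t_j+k\mu\Delta_j}.
\end{align*}
Only $\lesssim1+\Delta_j$ generations belong to $j$, which gives~\eqref{eq:grading}.

To evaluate $g$, start from $a_0:=\eps$, $b_0:=\eps\varrho$, $g_{-1}:=h_\eps$ and compute
\begin{align*}
g_j:=\max\{g_{j-1},\min\{a_j,b_j\}\},\qquad a_{j+1}:=2^{-\mu\Delta_j}a_j,\qquad b_{j+1}:=2^{(1-\mu)\Delta_j}b_j.
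\end{align*}
Then $g_J=g(\varrho)$. All quantities are nonnegative, so each operation can be given its own layers. The weights are $\pm1$, $\eps$, $h_\eps$, and two numbers for each value of $\Delta_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
By Lemmas~\ref{lem:dist} and~\ref{lem:grading}, we have to reach $\tau$ with few steps of at most $n$ different lengths while the sum in~\eqref{eq:grading} stays bounded.

In case (P), put $\tau_1:=\tau$ and $\tau_{i+1}:=\max\{1,(2/\alpha)\log\tau_i\}$. Induction shows $\tau_i\leq C\log^{(i)}(1/\eps)$ for all $i$, provided that $C\geq1/(1-\mu)$ and $(2/\alpha)(1+\log C)\leq C$. Take steps of length $1$ until $t_j\geq\tau_n$, followed by steps of lengths $\tau_{n-1},\ldots,\tau_1$. The step of length $\tau_i$ starts at some $t_j\geq\tau_{i+1}$. Hence $1\leq\Delta_j\leq2^{\alpha t_j/2}$ for all $j$, and the sum is at most $2\sum_j2^{-\alpha j/2}$. The number of steps is $J\leq\tau_n+n$.

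In case (E), put $\beta:=\alpha/(2k\mu)$ and $M:=\tau^{1/n}$. While $t_j<\tau$, take $\Delta_j:=\beta M^i$, where $i\in\{0,\ldots,n-1\}$ is maximal with $M^i\leq\max\{1,t_j\}$. The terms of the sum are $\lesssim(1+t_j)2^{-\alpha t_j/2}$, and $\Delta_j\geq\beta$. Hence the sum is bounded. Each length is used at most $M/\beta+1$ times, so that $J\lesssim n\tau^{1/n}$. The same choice with $n=1$ settles case (C).\qed

\begin{remark}\label{rem:fixed}
A long first step gives networks of size $W\lesssim n$ for all $\eps$. In case (P), replace the unit steps by one step of length $\tau_n$. Then~\eqref{eq:grading} gives $\Lambda\lesssim\log^{(n)}(1/\eps)$. In case (E), take $t_1:=2^{-n}\tau$ and $\Delta_j:=\beta\max\{1,t_j\}$ for $j\geq1$. This gives $\Lambda\lesssim\eps^{-C2^{-n}}$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:rnn}}
In step $\ell$, the list has length $N\geq\ell+1$. The first basic RNN computes $\underline h:=\min_{T\in\TT_\ell}h_T$ from the running maximum of $C-h_T$. With $a_0:=\min_{T\in\TT_0}h_T$, property (B2) gives $a_0H_\ell\leq\underline h\leq a_0$. All candidates satisfy $h_T\simeq\underline h$.

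The second basic RNN generates $a_i:=2^{-i}a_0$ and $b_i:=(a_i/\eps)^{1/\mu}$ by one constant multiplication each per list entry. It accumulates
\begin{align*}
R:=\max_{1\leq i\leq N}\min\big\{b_i,(b_0/a_0)(\underline h-a_i)_+\big\}.
\end{align*}
Only indices with $a_i<\underline h$ contribute. There is an index $1\leq i\leq\ell+1$ with $\underline h/4<a_i\leq\underline h/2$, and it contributes $b_i$ because $b_i/a_i\leq b_0/a_0$. Hence $R\simeq(\underline h/\eps)^{1/\mu}$.

The third basic RNN carries $R$ along the list and returns $y_T:=\min\{R-\varrho(z_T),h_T-h_\eps\}$. Discarded elements satisfy $h_\eps\lesssim h_T\lesssim\eps(\varrho(z_T)+h_\eps)^\mu$, so Lemma~\ref{lem:local} gives the error bound. A marked element satisfies $h_T>h_\eps$, i.e., $h_T<(h_T/\eps)^{1/\mu}$. It therefore lies within distance $\lesssim(H_\ell/\eps)^{1/\mu}$ of $S$. This shows $\#\MM_\ell\lesssim\min\{H_\ell^{-d},\eps^{-d}(H_\ell/\eps)^{\alpha/\mu}\}$. Summation over $\ell$ and (B3) give~\eqref{eq:strong}.\qed

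\section{Lower Bounds}\label{sec:lower}
In this section, $u$ and $\Phi$ are as in Theorem~\ref{thm:lower}. We may assume $I\leq W$ and, after omitting unused sample points, $K\leq W$.

The idea is the following. A ReLU network can change its decision, as $h_T$ decreases, only near scales which are given by ratios of its coefficients. Optimality prescribes, for each distance from $S$, a range of scales in which refinement must stop. This forces many ratios of very different magnitudes, and few weights cannot produce them.

\subsection{The cost of an unmarked element}
Each element is examined at most once, so we may draw the sample points for all elements of all generations in advance. Call $T$ \emph{rejected} if $\Phi(X_T)\leq0$, whether or not it becomes a candidate. These events are independent, and we denote their probabilities by $\pi(T)$.

For almost every $x\in D$, let $T_j(x)\in\GG_j$ be the element containing $x$. Let $L(x)$ be the least $j$ such that $T_j(x)$ is rejected, with $L(x):=\infty$ if there is none. Let $\Omega$ be the event that the algorithm terminates with~\eqref{eq:opt}, so that $\P(\Omega)\geq1/2$. On $\Omega$, the elements $T_{L(x)}(x)$ are exactly the discarded ones. Hence
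\begin{align}\label{eq:card}
\int_DH_{L(x)}^{-d}\,dx\lesssim\#\TT\leq\Lambda\eps^{-d}\quad\text{on }\Omega.
\end{align}
Define $\GG_j(r):=\{T\in\GG_j:T\subset A_r^+\}$.

\begin{lemma}\label{lem:reject}
There is $c_1>0$ such that the following holds for $r\leq r_0$ and $H_j\leq c_1r$. Every $T\in\GG_j$ which meets $A_r$ belongs to $\GG_j(r)$, and
\begin{align}\label{eq:pi}
\sum_{T\in\GG_j(r)}\pi(T)\lesssim1+\Lambda\eps^2r^{2\gamma}H_j^{-d-2}.
\end{align}
If $x\in A_r$ is a random point with density $\lesssim r^{k-d}$ which is independent of the samples, then
\begin{align}\label{eq:early}
\P\big(\Omega,\ L(x)\leq j\big)\lesssim\Lambda(\eps r^\nu/H_j)^2.
\end{align}
\end{lemma}
\begin{proof}
The first assertion is clear. On an element $T\subset A_r^+$, the gradient $\nabla u$ differs by $\lesssim h_T^2r^{-\gamma-1}$ from an affine field with slope $\gtrsim r^{-\gamma}$. For small $c_1$, this gives
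\begin{align}\label{eq:etalower}
\eta_T^2\gtrsim h_T^{d+2}r^{-2\gamma}\quad\text{for all }T\in\GG_i(r),\ i\geq j.
\end{align}

Suppose that $\Omega$ occurs and that $L\leq j$ on $T\in\GG_j(r)$. Then no element contained in $T$ is ever marked. Let $T'\in\TT$ contain the barycenter of $T$. Either $T'\supseteq T$ or $T'\subsetneq T$. In the second case, (B2) yields a marked element inside the ball of radius $Ch_{T'}$ around the barycenter. This ball cannot lie in $T$, whence $h_{T'}\gtrsim h_T$. In both cases, $T\cap T'$ is an element of size $\simeq H_j$ which is contained in an element of $\TT$.

The quantity $\eta^2$ is superadditive over nonoverlapping subelements. By~\eqref{eq:etalower} and~\eqref{eq:opt}, the number of such $T$ is thus at most $Y_0:=C\Lambda\eps^2r^{2\gamma}H_j^{-d-2}$. Multiplication by $H_j^dr^{k-d}$ gives~\eqref{eq:early}.

In particular, the number $Y$ of rejected elements in $\GG_j(r)$ satisfies $\P(Y\leq Y_0)\geq1/2$. Its variance is at most $\E Y$, by independence. If $\E Y>8$, Chebyshev's inequality gives $\P(Y\leq\E Y/2)<1/2$. Therefore $\E Y\leq\max\{8,2Y_0\}$, which is~\eqref{eq:pi}.
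\end{proof}

Applying~\eqref{eq:etalower} inside one fixed element, together with Jensen's inequality, also shows $\sum_{T\in\TT}\eta_T^2\gtrsim(\#\TT)^{-2/d}$ for every bisection mesh. So the rate $1/d$ in~\eqref{eq:opt} is indeed the best possible.

\subsection{The linear forms of a network}
At most $W$ neurons, the output included, have a nonzero incoming weight. Replace $\phi$ at each hidden one by the identity or by zero, in all possible ways. The arguments of the neurons then become linear forms in $X$. This gives a family $\FF$ of at most $W2^W\leq4^W$ forms. By induction over the layers, two inputs which give the same sign in $\{-,0,+\}$ to each $F\in\FF$ activate the same neurons. Hence they give the same sign to $\Phi$.

Fix $F\in\FF$ and a shape $\widehat T$. Inserting $z_i=z_T+h_T\widehat z_i$ and $\xi_i=z_T+h_T\widehat\xi_i$ yields
\begin{align}\label{eq:form}
F(X_T)=a(z_T)+h_TZ,\qquad Z=b+\sum_{i=1}^Kb_i\cdot\widehat\xi_i.
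\end{align}
Here, $a$ is an affine function which depends only on $F$, and the $\widehat\xi_i$ are independent and uniform in $\widehat T$. With $\sigma:=\max\{|b|,|b_1|_\infty,\ldots,|b_K|_\infty\}$, we have
\begin{align}\label{eq:Z}
|Z|\lesssim W\sigma\qquad\text{and}\qquad\P(|Z|\leq s\sigma)\lesssim Ws\quad\text{if }\sigma,s>0.
\end{align}
To see the second bound, fix a small $c>0$. If $|b_i|_\infty\geq c\sigma/W$ for some $i$, then $b_i\cdot\widehat\xi_i$, and hence $Z$, has density $\lesssim W/\sigma$. Otherwise, $\sigma=|b|$ and $|Z|\geq\sigma/2$.

In cases (P) and (E), write $a(G(y))=a_0+\sum_{i=1}^da_iy_i$ and set, for $r\leq1$,
\begin{align*}
\|a\|_r:=\max\{|a_0|,\ldots,|a_k|,r|a_{k+1}|,\ldots,r|a_d|\}.
\end{align*}
Clearly, $|\nabla a|\lesssim\|a\|_r/r$. For $x$ uniform in $A_r$, the argument for~\eqref{eq:Z} also gives
\begin{align}\label{eq:a}
|a(x)|\lesssim\|a\|_r\qquad\text{and}\qquad\P\big(|a(x)|<s\|a\|_r\big)\lesssim s.
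\end{align}

Let $v\in\R^p$, $p\leq I+C$, list the independent weights, the number $\eps$, the coefficients of $G$, and the vertex coordinates of all shapes. Let $\VV$ be the set of all positive values $P(v)$, where $P$ is an integer polynomial of degree at most $W+2$ whose coefficients have absolute sum at most $2^W$. Each form is a sum over paths in the network. There are at most $2^W$ paths, and each contributes one input entry times a product of at most $W$ weights. Consequently,
\begin{align}\label{eq:values}
|a_0|,\ldots,|a_d|,\ \eps\sigma\ \in\VV\cup\{0\}.
\end{align}

\begin{lemma}\label{lem:count}
Let $m\geq1$ and $M\geq2$ be integers. Let $\lambda_1,\ldots,\lambda_m$ be quotients of elements of $\VV$ with $\lambda_1\geq2$ and $\lambda_{i+1}\geq\lambda_i^M$. Then $M^m\leq(3mMW)^{p+1}$.
\end{lemma}
\begin{proof}
Induction gives $\lambda_j\geq\lambda_1\prod_{i<j}\lambda_i^{M-1}$. Order the $M^m$ numbers $\prod_i\lambda_i^{e_i}$, $0\leq e_i<M$, lexicographically with $e_m$ most significant. Then each is at least twice the previous one. Hence their $2^{M^m}$ subset sums are distinct.

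Write $\lambda_i=P_i(v)/P_i'(v)$ and multiply all subset sums by $\prod_iP_i'(v)^{M-1}$. Put $B:=mM(W+2)$. We obtain distinct values at $v$ of integer polynomials with degree at most $B$ and coefficients bounded by $M^m2^{mMW}\leq2^B$. There are at most $(2^{B+1}+1)^{(B+1)^p}\leq2^{(B+2)^{p+1}}$ such polynomials. The claim follows from $B+2\leq3mMW$.
\end{proof}

\subsection{Scales which an optimal network must contain}
Let $\psi(t):=\log t$ in case (P) and $\psi(t):=t$ in case (E).

\begin{proposition}\label{prop:scale}
There is $C_1\geq1$ such that, for each $t\in\N$ with $\psi(t)\geq C_1(W+\log\Lambda)$ and $t\leq|\log\eps|/4$, some quotient $\lambda$ of elements of $\VV$ satisfies
\begin{align*}
\nu\psi(t)/9\leq\log\lambda\leq3t.
\end{align*}
\end{proposition}
\begin{proof}
Put $\theta:=2^{-\nu\psi(t)/9}$. By taking $C_1$ large, we can make
\begin{align}\label{eq:small}
\Lambda W4^W\theta\quad\text{and}\quad t\Lambda2^{-\nu t}
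\end{align}
smaller than any given constant. No hidden constant below depends on $C_1$.

\emph{Step 1: The range in which refinement stops.}
The sets $A_{2^{-i}}$, $t<i\leq2t$, do not overlap. By~\eqref{eq:card}, one of them, say $A_r$, satisfies
\begin{align*}
\E\Big(\mathbf 1_\Omega\int_{A_r}H_{L(x)}^{-d}\,dx\Big)\lesssim\Lambda\eps^{-d}/t.
\end{align*}
Let $x$ be uniform in $A_r$ and independent of the samples. Define
\begin{align*}
h_-:=\theta\eps r^{1-k/d}t^{1/d}\quad\text{and}\quad h_+:=\eps r^{\nu/2},
\end{align*}
and let $j$ be minimal with $H_j\leq h_+$. Since $\eps\leq r^2$, we have $H_j/r\leq r\leq2^{-t}\leq\theta^2$. In particular, Lemma~\ref{lem:reject} applies to all generations from $j$ on. Markov's inequality gives $\P(\Omega,\ H_{L(x)}<h_-)\lesssim\Lambda\theta^d$, and~\eqref{eq:early} gives $\P(\Omega,\ L(x)\leq j)\lesssim\Lambda r^\nu$. Both are small by~\eqref{eq:small}. Therefore,
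\begin{align}\label{eq:window}
\P\big(T_i(x)\text{ is rejected for some }i>j\text{ with }H_i\geq h_-\big)\geq1/3.
\end{align}
The number of generations $i$ in this range is $\lesssim t$.

\emph{Step 2: A coefficient ratio lies near this range.}
We claim that, for some form and some shape, $\sigma>0$ and
\begin{align}\label{eq:ratio}
\theta h_-\leq\|a\|_r/\sigma\leq\theta^{-2}h_+.
\end{align}
Suppose not. Then each pair of a form and a shape satisfies
\begin{align*}
\text{(i)}\quad\|a\|_r>\theta^{-2}h_+\sigma\qquad\text{or}\qquad\text{(ii)}\quad\|a\|_r\leq\theta h_-\sigma.
\end{align*}
Call $Q\in\GG_j$ \emph{good} if it contains a point $y\in A_r$ with $|a(y)|\geq\theta\|a\|_r$ for all forms. By~\eqref{eq:a}, the element $T_j(x)$ fails to be good with probability $\lesssim4^W\theta$. The oscillation of $a$ on $Q$ is $\lesssim\|a\|_rH_j/r\leq\theta^2\|a\|_r$. Hence, on a good $Q$, each $a$ has constant sign and $\theta\|a\|_r/2\leq|a|\lesssim\|a\|_r$.

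Let $Q$ be good, let $T\subseteq Q$, and consider~\eqref{eq:form}. In case (i), we have $h_T|Z|\lesssim W\theta^2\|a\|_r$, so $F(X_T)$ has the sign of $a$ on $Q$. In case (ii),~\eqref{eq:Z} shows that $F(X_T)$ has the sign of $Z$, except with probability $\lesssim W\theta h_-/h_T$. (If $\sigma=0$ in case (ii), both vanish.) Now let $T'\subseteq Q$ have the same shape as $T$ and $h_{T'}\geq h_T$. Using the same points $\widehat\xi_i$ for both elements, we find
\begin{align*}
|\pi(T)-\pi(T')|\lesssim W4^W\theta h_-/h_T.
\end{align*}

Let $n_0$ be the number of shapes. Let $\Pi(Q)$ be the sum of $\pi$ over $Q$ and its descendants of generation less than $j+n_0$. Since shapes determine the shapes of children, a shortest chain of descendants from $Q$ to an element with the shape of $T$ repeats no shape. Its last element is therefore an admissible $T'$ which is counted in $\Pi(Q)$. This shows
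\begin{align}\label{eq:transfer}
\pi(T)\leq\Pi(Q)+CW4^W\theta h_-/h_T.
\end{align}
Applying~\eqref{eq:pi} to $n_0$ generations gives
\begin{align*}
\E\,\Pi(T_j(x))\lesssim H_j^dr^{k-d}\big(1+\Lambda\eps^2r^{2\gamma}H_j^{-d-2}\big)\lesssim r^d+\Lambda r^\nu\lesssim\Lambda2^{-\nu t}.
\end{align*}
We sum~\eqref{eq:transfer} with $T=T_i(x)$ over the generations in~\eqref{eq:window}. The terms $h_-/H_i$ have a bounded sum. Thus, the probability in~\eqref{eq:window} is
\begin{align*}
\lesssim4^W\theta+t\Lambda2^{-\nu t}+W4^W\theta.
\end{align*}
For large $C_1$, this is less than $1/3$. The contradiction proves~\eqref{eq:ratio}.

\emph{Step 3: Choice of $\lambda$.}
If $\|a\|_r=|a_i|$ for some $i\leq k$, put $\lambda:=\eps\sigma/|a_i|$. Otherwise, $\|a\|_r=r|a_i|$ for some $i>k$, and we put $\lambda:=|a_i|/(\eps\sigma)$. By~\eqref{eq:values}, both are quotients of elements of $\VV$. In the two cases,~\eqref{eq:ratio} gives
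\begin{align*}
\theta^2r^{-\nu/2}\leq\lambda\leq\theta^{-2}r^{-1}\qquad\text{and}\qquad\theta^2r^{-k/d}t^{1/d}\leq\lambda\leq\theta^{-2}r^{-1},
\end{align*}
respectively. We have $\theta^{-2}r^{-1}\leq2^{3t}$. Since $\nu<1$ and $d\leq3$, both $r^{-\nu/2}$ and $r^{-k/d}t^{1/d}$ are at least $2^{\nu\psi(t)/3}=\theta^{-3}$. Hence $\lambda\geq1/\theta$, as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} in cases (P) and (E)}
We may enlarge $C_1$. In particular, we may assume that Proposition~\ref{prop:scale} always gives $\lambda\geq2$.

In case (E), put $t_1:=\lceil C_1(W+\log\Lambda)\rceil$ and $t_{i+1}:=\lceil54/\nu\rceil t_i$. Let $m\geq0$ be the number of indices with $t_i\leq|\log\eps|/4$. The corresponding quotients from Proposition~\ref{prop:scale} satisfy $\log\lambda_{i+1}\geq6t_i\geq2\log\lambda_i$. If $m\geq1$, Lemma~\ref{lem:count} with $M=2$ yields $m\leq(p+1)\log(6mW)$. Since $p\lesssim I\leq W$, this implies first $m\lesssim W^3$ and then $m\lesssim I\log W$. As $W,\Lambda\geq2$, we conclude
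\begin{align*}
|\log\eps|<4t_{m+1}=4\lceil54/\nu\rceil^mt_1\leq W^{CI}\log\Lambda.
\end{align*}

In case (P), put $m:=2(p+1)$ and $M:=3mW+1$. These numbers violate the conclusion of Lemma~\ref{lem:count}. Let $t_1:=\lceil(2^W\Lambda)^{C_1}\rceil$ and $t_{i+1}:=2^{t_i^2}$. Since $M\lesssim W^2$, we have $t_1\geq27M/\nu$ for large $C_1$. If $t_m\leq|\log\eps|/4$, Proposition~\ref{prop:scale} would provide $\lambda_1,\ldots,\lambda_m$ with
\begin{align*}
\log\lambda_{i+1}\geq\nu t_i^2/9\geq3Mt_i\geq M\log\lambda_i,
\end{align*}
which is impossible. Hence $|\log\eps|<4t_m$. From $4t\leq t^2\leq2^t$ for $t\geq4$, we get $\log^{(2)}(1/\eps)\leq t_m$ and $\log^{(2)}t_{i+1}\leq t_i$. Therefore,
\begin{align*}
\log^{(2m+1)}(1/\eps)\leq\log t_1\leq2C_1(W+\log\Lambda).
\end{align*}
A bounded number of further logarithms brings the right-hand side below $W+\log\Lambda$. Since $m\lesssim I$, the assertion follows.\qed

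\subsection{Proof of Theorem~\ref{thm:lower} in case (C)}
Here, $k=d-1$ and $\nu=\gamma-1/2<1/2$. We may assume that $\eps$ is small. Put
\begin{align*}
\theta:=\eps^{\nu/2},\qquad h_+:=\eps^\nu,\qquad h_-:=\eps^{1+\nu/2}.
\end{align*}
Let $y$ be uniform on $S$ with inner unit normal $\mathbf n(y)$, and let $s$ be uniform in $[\theta,2\theta]$. Both are independent of each other and of the samples. The point $x:=y+s\,\mathbf n(y)$ has density $\simeq1/\theta$ on $A_\theta$. By~\eqref{eq:card} and by~\eqref{eq:early} with $r=\theta$,
\begin{align}\label{eq:ends}
\P(\Omega,\ H_{L(x)}<h_-)\lesssim\Lambda(h_-/\eps)^d/\theta\leq\Lambda\theta,\qquad
\P(\Omega,\ H_{L(x)}>h_+)\lesssim\Lambda(\eps/h_+)^2\leq\Lambda\theta.
\end{align}

The curvature of $S$ enters through one fact: any fixed hyperplane meets the ball $B(y,3\theta)$ with probability $\lesssim\sqrt\theta$. In particular, the event $\Omega'$ that this ball lies in a single initial element fails with probability $\lesssim\sqrt\theta$.

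Fix $j$ with $h_-\leq H_j\leq h_+$ and put $r:=C_2H_j$ with a large constant $C_2\geq1/c_1$. The ball $B_j$ of radius $r/2$ around $y+\frac32r\,\mathbf n(y)$ lies in $A_r$. Since $h_+=\theta^2$, both $B_j$ and $T:=T_j(x)$ lie in $B(y,3\theta)$. On $\Omega'$, the periodicity in (B1) shows that $B_j$ contains a translate $T'\in\GG_j$ of $T$ with the same shape. A given element lies in $B_j$ with probability $\lesssim H_j^{d-1}$. Hence~\eqref{eq:pi} gives
\begin{align}\label{eq:near}
\E\big(\mathbf 1_{\Omega'}\pi(T')\big)\lesssim H_j^{d-1}+\Lambda\eps^2H_j^{2\nu-2}\leq\eps^\nu+\Lambda\eps^{\nu+\nu^2}.
\end{align}

Now use the same points $\widehat\xi_i$ for $T$ and $T'$. By~\eqref{eq:form}, the numbers $F(X_T)$ and $F(X_{T'})$ are the values of the affine function $z\mapsto a(z)+h_TZ$ at $z_T$ and $z_{T'}$. If their signs differ, the zero set of this function is a hyperplane which meets $B(y,3\theta)$. Only boundedly many pairs of a size and a shape occur in $\GG_j$. For each pair and each value of the $\widehat\xi_i$, there are at most $4^W$ such hyperplanes, and they do not depend on $y$. Fubini's theorem thus gives
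\begin{align}\label{eq:far}
\E\big(\mathbf 1_{\Omega'}|\pi(T)-\pi(T')|\big)\lesssim4^W\sqrt\theta.
\end{align}

The sum of~\eqref{eq:near} and~\eqref{eq:far} bounds $\P(\Omega',\ L(x)=j)$. There are $\lesssim|\log\eps|$ values of $j$. Together with~\eqref{eq:ends}, we obtain
\begin{align*}
1/2\leq\P(\Omega)\lesssim|\log\eps|\,\Lambda4^W\eps^{\nu/4}.
\end{align*}
Taking logarithms gives $W+\log\Lambda\gtrsim|\log\eps|$.\qed

\section{Examples}\label{sec:examples}
\subsection{The L-shaped domain}
Let $D=(-1,1)^2\setminus([0,1]\times[-1,0])$ and let $u\in H_0^1(D)$ solve $-\Delta u=1$. This is the first test problem of~\cite{bf}. In polar coordinates at the reentrant corner, the classical expansion (see, e.g.,~\cite{grisvard}) reads
\begin{align*}
u=\kappa r^{2/3}\sin(2\varphi/3)+w\quad\text{with}\quad|\nabla^iw|\lesssim r^{4/3-i},\quad i\leq3.
\end{align*}
Hopf's lemma and the maximum principle give $u\gtrsim r^{2/3}\sin(2\varphi/3)$ near this corner, whence $\kappa>0$. The Hessian of the leading term has norm $\simeq r^{-4/3}$ for every $\varphi$. At the convex corners, $\nabla^2u$ grows at most logarithmically. Thus, Assumption~\ref{ass} holds in case (P), with $S$ the set of corners, $\gamma=4/3$, and $G(y)=(-y_1,y_2)$. The least size of an optimal elementwise network is of order $\log^*(1/\eps)$.

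\subsection{The L-shaped prism}
With $u$ and $D$ as above, the function $u(x_1,x_2)\sin(\pi x_3)$ solves a homogeneous Dirichlet problem on $D\times(0,1)$ with bounded right-hand side. Assumption~\ref{ass} holds in case (E), with $S$ the union of the vertical edges, $k=1$, $\gamma=4/3\in(1,5/3)$, and $G(y)=(-y_2,y_3,(1+2y_1)/4)$. Bisection meshes attain the rate $1/3$, but those generated by elementwise networks of any fixed size do not.

\subsection{A curved singularity}
On $D=(-2,2)^d$, let $u(x)=(1-|x|^2)_+^{4/3}$. Assumption~\ref{ass} holds in case (C), with $S$ the unit sphere and $\gamma=2/3$. Although $\nabla u$ is continuous, the least size of an optimal elementwise network is of order $|\log\eps|$.

\end{document}
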